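# How Much Correlation Can a Window Manufacture? A Sharp Bound for Deep Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far feature extractors can inflate the windowed score used in Deep Canonical Correlation Analysis (DCCA)-based process monitoring. For **every** joint law and **all** measurable $p$-dimensional extractors, the expected sum of sample canonical correlations on a window of $n$ pairs is at most $p\rho_1+Cp/\log^2(n/p)$, where $\rho_1$ is the maximal correlation and $C$ is absolute. For each fixed law, the optimal windowed score converges to the population DCCA optimum and exceeds it by at most $O(1/\log^2 n)$. No moment, conditioning or compactness assumption is needed, and the extractors may share information across the window. The rate is exact: we construct a single law whose inflation has order $p/\log^2 n$ at every large window size. In particular, the worst-case excess of the expected absolute Pearson correlation over the maximal correlation has order $1/\log^2 n$.

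*Keywords:* Deep canonical correlation analysis, Maximal correlation, Finite-window bias, In-situ process monitoring.

## 1 Introduction

In advanced manufacturing, internal defects are often visible only in offline inspections, so online decisions must rely on process signals. Song et al. (2025) connect the two data sources through DCCA (Andrew et al., 2013). They train two feature extractors to maximize the sum of sample canonical correlations, averaged over in-control windows of $n$ signal–quality pairs. The same score then serves as the monitoring statistic.

The window size stays fixed however much training data is collected, so the extractors can adapt to it. For instance, a network can take very large values on events of probability about $1/n$, and a single observation then dominates its window. This raises a natural question: *how much of the expected score can be manufactured in this way, beyond the dependence present in the process?*

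The population problem is well understood. Its optimum is a sum of singular values of the conditional expectation operator (Lancaster, 1958; Michaeli et al., 2016), the first being the maximal correlation (Rényi, 1959). There are two common strategies for relating it to a finite window. The first uses concentration inequalities (Wang et al., 2016; Han et al., 2026). The closest result to ours is of this kind: Theorem 2 and Corollary 1 of Song et al. (2025) give an $O(n^{-1/2})$ gap for bounded features with well-conditioned covariances. The second expands the minibatch bias at a fixed network (Dai et al., 2026; Yan et al., 2026). In both strategies the constants depend on the feature distribution, which training is free to change. Chapman et al. (2023) avoid the bias by changing the objective.

In contrast, the tensorization theorem of Witsenhausen (1975) needs no assumption on the features. It implies that the expected *signed* sample correlation is at most the maximal correlation. However, canonical correlations choose signs and rotations after seeing both views, and the theorem does not control the gain from this choice.

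In summary, this paper shows that the gain always vanishes and that its worst-case order is exactly $1/\log^2 n$. Section 2 formulates the problem and Section 3 states the guarantees. Section 4 shows by example that nearby statements are false. The proofs of the guarantees are in Appendix A.

## 2 Methodology

### 2.1 Problem Formulation

Let $(x,y)\sim\mathcal P_0$ take values in standard Borel spaces, and let the window $(X,Y)$ consist of $n$ independent copies $(x_i,y_i)$. An *extractor* is a measurable map $X\mapsto F(X)\in\mathbb R^{n\times p}$ that is *equivariant*: permuting the observations permutes the rows. This includes networks with batch normalization or attention across the window. An extractor is *pointwise* if its $i$th row is $f(x_i)$ for a fixed function $f$.

Let $\bar F$ be the column-centered feature matrix and put $A=\bar F(\bar F^\top\bar F)^{-1/2}$, using the pseudo-inverse if necessary. Define $B$ in the same way from an extractor $G(Y)$. The windowed score is the trace norm
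$$H_{n,p}=\big\|\hat\Sigma_{11}^{-1/2}\hat\Sigma_{12}\hat\Sigma_{22}^{-1/2}\big\|_*=\|A^\top B\|_* .$$
For $p=1$ it is $|r|$, where $r$ is the Pearson sample correlation, set to zero if either feature is constant on the window. Ridge regularization can only decrease the score, so our upper bounds also cover it. We study
$$W_{n,p}=\sup_{\text{pointwise }F,G}\mathbb E H_{n,p}\qquad\text{and}\qquad \overline W_{n,p}=\sup_{\text{all }F,G}\mathbb E H_{n,p}.$$

### 2.2 Population Deep Canonical Correlation Analysis

Let $Tv=\mathbb E[v(y)\mid x]$, $K=(TT^*)^{1/2}$ and $K'=(T^*T)^{1/2}$. Let $\rho_1\ge\rho_2\ge\cdots$ be the min–max values of $K$ on mean-zero functions, padded with zeros in finite dimension, and let $\rho_\infty=\lim_j\rho_j$. By Ky Fan's principle, the supremum of the population DCCA objective over square-integrable features is
$$S_p=\rho_1+\dots+\rho_p .$$

We call $t\in[0,1]$ *admissible* if $m=\#\{j\ge1:\rho_j>t\}$ is finite. In that case there are orthonormal *canonical functions* $u_0=1,u_1,\dots,u_m$ and $v_0=1,v_1,\dots,v_m$ with $Tv_j=\rho_ju_j$ and $T^*u_j=\rho_jv_j$, where $\rho_0=1$.

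### 2.3 Leverage-based Decomposition

Let $a_i,b_i$ be the rows of $A,B$, so that $|a_i|^2$ is the leverage of observation $i$. Few rows have high leverage. For these we replace $a_ib_i^\top$ by $|a_i||b_i|$ and apply tensorization. For the remaining rows we pass to an $n\times n$ matrix that does not depend on the choice of rotation, and apply second-order tensorization.

The two estimates are joined by a cutoff that varies slowly in log-leverage, an idea borrowed from IMS localization for Schrödinger operators (Cycon et al., 1987). About $\log n$ scales are available, and the cost of the cutoff is the inverse square of that number.

## 3 Theoretical Guarantees

We first give a bound that is uniform in the law, the extractors and the dimension.

**Theorem 1** (Distribution-free bound). *There is an absolute constant $C$ such that, for every $\mathcal P_0$ and all $n>p\ge1$,*
$$\overline W_{n,p}\le p\rho_1+\frac{Cp}{\log^2(n/p)} .$$

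For $p\ge2$, no uniform bound can replace $p\rho_1$ by $S_p$ (Section 4.1). The replacement is nevertheless valid for each fixed law.

**Theorem 2** (Universal consistency). *For every $\mathcal P_0$ and $p$ there are $C,c>0$ such that the following hold for $n\ge2$.*

*(a) $\overline W_{n,p}\le S_p+C/\log^2 n$.*

*(b) Both $W_{n,p}$ and $\overline W_{n,p}$ converge to $S_p$.*

*(c) If $\rho_p>\rho_\infty$, both are within $Cn^{-c}$ of $S_p$.*

Part (c) applies whenever $T$ is compact and $\rho_p>0$. The proof also identifies the features that achieve a high score. Regress $(u_j(x_i))_{i\le n}$ on $F(X)$ and $(v_j(y_i))_{i\le n}$ on $G(Y)$, with intercepts. Let $e_j$ be the expected mean squared residual, averaged over the two regressions.

**Corollary 1** (Feature recovery). *Suppose $\rho_p>\rho_{p+1}$. There are $C,c>0$, depending only on $\mathcal P_0$ and $p$, such that all extractors with $\mathbb EH_{n,p}\ge W_{n,p}-\varepsilon$ satisfy*
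$$\sum_{j=1}^p e_j\le\frac{2(\varepsilon+Cn^{-c})}{\rho_p-\rho_{p+1}} .$$

Next, we show that the logarithmic rate in Theorems 1 and 2 is attained.

**Theorem 3** (Sharpness). *There are a law $\mathcal P_0$ on $\mathbb R^2$ with $\rho_1=\rho_2=\dots=\rho\in(0,1)$ and constants $c,n_0>0$ such that, for all $n\ge n_0$ and $p\ge1$,*
$$W_{n,p}\ge S_p+p\left(\frac{c}{\log^2n}-2\sqrt{\frac p{n-1}}\right).$$
*The bound is achieved by pointwise ReLU networks whose features have mean zero and identity covariance.*

For this law, Theorems 1 and 3 give
$$W_{n,p}-S_p\asymp\frac{p}{\log^2n}$$
for large $n$, uniformly over $p\le n^{1-\varepsilon}$ for any fixed $\varepsilon>0$. The features in the construction take values of order $\sqrt n$. Thus the boundedness condition behind the $n^{-1/2}$ rate of Song et al. (2025) cannot be removed, even under perfect conditioning. Without it, no polynomial rate holds in general.

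Taking $p=1$ gives a statement about the classical correlation coefficient.

**Corollary 2.** *As $n\to\infty$, the supremum of $\mathbb E|r|-\rho_1$ over all bivariate laws has exact order $1/\log^2n$.*

## 4 Case Study

This section uses two explicit processes to mark the limits of the guarantees.

### 4.1 A Shared Rare Defect

Let $\chi\sim\mathrm{Bern}(2/n)$ and let $\xi,\xi'$ be standard normal, all independent. Put $x=(\chi,\xi)$ and $y=(\chi,\xi')$. Then $\rho_1=1$ and $\rho_2=0$, so $S_p=1$.

For $p\ge2$, use the features $(\chi,\chi\xi)$ and $(\chi,\chi\xi')$, padded with zeros, and let $N=\sum_i\chi_i$. The score is at least $1$ if $0<N<n$, and it equals $2$ if $N=2<n$. Hence
$$\mathbb EH_{n,p}\ge1-\mathbb P(N\in\{0,n\})+\mathbb P(N=2)\longrightarrow1+e^{-2}.$$
The constant in Theorem 2(a) must therefore depend on the law when $p\ge2$.

### 4.2 Other Correlation Scores

Let $x$ be uniform on $[0,1]$. Let $y=x$ with probability $\epsilon\in(0,1)$, and otherwise let $y$ be an independent uniform variable. Then every $\rho_j$ equals $\epsilon$. In both views use $p-1$ fixed bounded orthonormal mean-zero features, together with the indicator of $[0,1/n]$.

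The indicator column has $O_{\mathbb P}(1)$ nonzero entries, so its sample correlation with each of the $p-1$ fixed features tends to zero. Up to order, the sample canonical correlations are therefore $(\epsilon,\dots,\epsilon,|r|)+o_{\mathbb P}(1)$, where $r$ is the correlation of the two indicators. With probability tending to $\epsilon e^{\epsilon-2}$, both indicators are supported on the same single observation, and then $r=1$. This has two consequences.

- For $k<p$, the expected sum of the top $k$ correlations asymptotically exceeds its population optimum $k\epsilon$ by at least $(1-\epsilon)\epsilon e^{-2}$.
- For $s>1$, the expected sum of $s$th powers asymptotically exceeds its population optimum $p\epsilon^s$ by at least $\epsilon e^{-2}-\epsilon^s$. This is positive for small $\epsilon$.

Song et al. (2025) sum all $p$ correlations in order to have fewer tuning parameters. The example shows that universal consistency depends on this choice.

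## 5 Conclusion

The windowed DCCA objective is consistent for every joint law, and its worst-case inflation has order $1/\log^2n$. The results concern the expected objective on correctly paired windows. They do not address the error from finitely many training windows or the nearest-neighbor surrogates used online. The constant in Theorem 3 is very small, so that theorem settles the rate without predicting a visible effect at practical window sizes. We have not determined the sharp constant, or whether the rate is attained at every value of $\rho_1\in(0,1)$.

## 6 Data Availability Statement

No data were used in this work.

## A Proofs of Theoretical Results

Fix an admissible $t$. Write $u=(u_0,\dots,u_m)$, $v=(v_0,\dots,v_m)$, $\gamma=1-\rho_1$ and
$$\omega_n=\frac1n\,\mathbb E\max_{i\le n}\big(|u(x_i)|^2+|v(y_i)|^2\big).$$
Let $\Pi$ be the projection of $L^2(x)$ onto the span of $u_0,\dots,u_m$. Then $0\preceq K\preceq I$ and $K\preceq tI+\Pi$.

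On $L^2(X)$, let $\Pi_i$ act as $\Pi$ in coordinate $i$, and let $K_{\mathcal I}$ act as $K$ in each coordinate of $\mathcal I\subseteq[n]$. Operators in different coordinates commute, so for $i\ne j$,
$$K_{[n]}\preceq tI+\Pi_iK_{[n]\setminus i},\qquad K_{[n]}\preceq t^2I+(\Pi_i+\Pi_j)K_{[n]\setminus\{i,j\}}.\tag{1}$$
The polar decomposition gives $T=K^{1/2}OK'^{1/2}$ with $\|O\|\le1$. Taking tensor powers,
$$\mathbb E\,\Phi(X)\Psi(Y)\le\tfrac12\langle\Phi,K_{[n]}\Phi\rangle+\tfrac12\langle\Psi,K'_{[n]}\Psi\rangle.\tag{2}$$
Every estimate below for the $X$ side also holds for the $Y$ side.

We call $(A(X),B(Y))$ a *residual pair* if both are equivariant $n\times p$ matrices of operator norm at most one whose rows satisfy
$$\sum_ia_iu(x_i)^\top=0,\qquad\sum_ib_iv(y_i)^\top=0 .$$
Put $J(A,B)=\frac12(\|A\|_F^2+\|B\|_F^2)$, which is at most $p$.

### A.1 The Score of a Residual Pair

**Lemma A.1.** *Suppose $\gamma>0$. Let $|\mathcal I|=k$, and let $(\phi_i(X))_{i\in\mathcal I}$ be bounded and equivariant under permutations of $\mathcal I$. Then*
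$$\sum_{i\in\mathcal I}\langle\phi_i,\Pi_iK_{\mathcal I\setminus i}\phi_i\rangle\le\frac2k\,\mathbb E\Big|\sum_{i\in\mathcal I}\phi_iu(x_i)\Big|^2+\frac2{k\gamma}\,\mathbb E\sum_{i\in\mathcal I}\phi_i^2|u(x_i)|^2 .$$

*Proof.* Put $w_i=\phi_iu(x_i)$ and $w=\sum_iw_i$. Let $w_i=\sum_{S\subseteq\mathcal I}w_{i,S}$ be the orthogonal Hoeffding decomposition in the coordinates of $\mathcal I$, with any other coordinates held as parameters.

Integrating out $x_i$ gives $\zeta_i=\sum_{S\not\ni i}w_{i,S}$, and the left side equals $\sum_i\langle\zeta_i,K_{\mathcal I}\zeta_i\rangle$. The operator $K_{\mathcal I}$ preserves the component indexed by $S$ and has norm at most $\rho_1^{|S|}$ there. So the left side is at most
$$\sum_S\rho_1^{|S|}\sum_{i\notin S}\|w_{i,S}\|^2 .$$

Fix $S$ with $d=|S|<k$. By equivariance under transpositions outside $S$, the components $w_{i,S}$ with $i\notin S$ all equal one function $z$. Thus $(k-d)z=w_S-\sum_{i\in S}w_{i,S}$, and
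$$(k-d)^2\|z\|^2\le2\|w_S\|^2+2d\sum_{i\in S}\|w_{i,S}\|^2 .$$
Adding $d(k-d)\|z\|^2=d\sum_{i\notin S}\|w_{i,S}\|^2$ gives
$$k\sum_{i\notin S}\|w_{i,S}\|^2\le2\|w_S\|^2+2d\sum_{i\in\mathcal I}\|w_{i,S}\|^2 .$$
Multiply by $\rho_1^d/k$, use $d\rho_1^d\le1/\gamma$, and sum over $S$. ∎

**Lemma A.2.** *Suppose $\gamma>0$ and $\eta:=p\omega_n/\gamma<1$. Every residual pair satisfies*
$$\mathbb E\|A^\top B\|_*\le\Big(t+\frac{16\pi^2}{\log^2(1/\eta)}\Big)\mathbb EJ(A,B)+11p\,\eta^{1/16}.$$

*Proof.* Since $\omega_n\ge2/n$, we have $n\ge3$. Put $\ell=\eta^{1/4}$, $h=\eta^{1/8}$ and $\Gamma=\max_i|u(x_i)|^2$. We will use
$$\mathbb E\Gamma\le n\omega_n,\qquad\sum_{i:|a_i|>\ell}|a_i|\le p/\ell.\tag{3}$$

*Step 1: Localization.* Let $\theta(s)$ equal $0$ for $s\le\ell$ and $\pi/2$ for $s\ge h$, and be linear in $\log s$ in between. Its slope in $\log s$ is $4\pi/\log(1/\eta)$. Write $\theta_i=\theta(|a_i|)$ and $\theta_i'=\theta(|b_i|)$.

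Let $A_\flat,B_\flat$ have rows $a_i\cos\theta_i$ and $b_i\cos\theta_i'$, and put $\alpha_i=|a_i|\sin\theta_i$ and $\beta_i=|b_i|\sin\theta_i'$. The triangle inequality gives
$$\|A^\top B\|_*\le\|A_\flat^\top B_\flat\|_*+\sum_i\alpha_i\beta_i+\sum_i|a_i||b_i|\big(1-\cos(\theta_i-\theta_i')\big).\tag{4}$$
We have $1-\cos z\le z^2/2$ and $ss'\log^2(s/s')\le(s-s')^2\le s^2+s'^2$. Hence the last sum is at most $16\pi^2J(A,B)/\log^2(1/\eta)$.

*Step 2: High leverage.* By (1), Lemma A.1 with $\mathcal I=[n]$, and (3),
$$\sum_i\langle\alpha_i,K_{[n]}\alpha_i\rangle\le t\,\mathbb E|\alpha|^2+\frac{2p^2\omega_n}{\ell^2}+\frac{2p\omega_n}\gamma\le t\,\mathbb E|\alpha|^2+4p\eta^{1/2}.$$
Therefore (2) gives
$$\mathbb E\sum_i\alpha_i\beta_i\le\tfrac t2\,\mathbb E(|\alpha|^2+|\beta|^2)+4p\eta^{1/2}.\tag{5}$$

*Step 3: Low leverage.* Put $M=(A_\flat A_\flat^\top)^{1/2}$, $N=(B_\flat B_\flat^\top)^{1/2}$ and $J_\flat=\mathbb EJ(A_\flat,B_\flat)\le p$. Write $MN=M^{1/2}(M^{1/2}N^{1/2})N^{1/2}$. As in Audenaert et al. (2008), Hölder's inequality for Schatten norms with exponents $4,2,4$ gives
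$$\|A_\flat^\top B_\flat\|_*=\|MN\|_*\le\big(\|M\|_F\|N\|_F\operatorname{tr}MN\big)^{1/2}.$$
By Cauchy–Schwarz,
$$\mathbb E\|A_\flat^\top B_\flat\|_*\le\big(J_\flat\,\mathbb E\operatorname{tr}MN\big)^{1/2}.\tag{6}$$

The rows of $A_\flat$ have norm at most $h$, so $M_{ii}\le((M^2)_{ii})^{1/2}\le h$. Since $\operatorname{tr}M\le p$, it follows that $\sum_iM_{ii}^2\le ph$.

Let $\mathsf U$ have rows $u(x_i)^\top$. Because $A^\top\mathsf U=0$, (3) gives
$$\|M\mathsf U\|_F^2=\|A_\flat^\top\mathsf U\|_F^2=\|(A-A_\flat)^\top\mathsf U\|_F^2\le\Gamma p^2/\ell^2 .$$
Removing the diagonal terms,
$$\sum_j\Big|\sum_{i\ne j}M_{ij}u(x_i)\Big|^2\le2\Gamma p^2/\ell^2+2\Gamma ph\le4\Gamma p^2/\ell^2 .$$
For each $j$, apply Lemma A.1 with $\mathcal I=[n]\setminus j$ and $\phi_i=M_{ij}$. Summing over $j$ and using $n/(n-1)\le2$,
$$\sum_{i\ne j}\langle M_{ij},\Pi_iK_{[n]\setminus\{i,j\}}M_{ij}\rangle\le\frac{16p^2\omega_n}{\ell^2}+\frac{4p\omega_n}\gamma\le20p\eta^{1/2}.$$
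The same bound holds with $\Pi_j$ in place of $\Pi_i$, since $M$ is symmetric. Using (1) off the diagonal and $K_{[n]}\preceq I$ on it,
$$\sum_{i,j}\langle M_{ij},K_{[n]}M_{ij}\rangle\le t^2\,\mathbb E\|M\|_F^2+40p\eta^{1/2}+ph .$$
Applying (2) entrywise yields $\mathbb E\operatorname{tr}MN\le t^2J_\flat+41p\eta^{1/8}$. By (6),
$$\mathbb E\|A_\flat^\top B_\flat\|_*\le tJ_\flat+7p\eta^{1/16}.\tag{7}$$

Finally, $\|A_\flat\|_F^2+|\alpha|^2=\|A\|_F^2$, and likewise for $B$. Inserting (5) and (7) into (4) proves the lemma. ∎

### A.2 Proof of Theorem 1

Take $t=\rho_1$, so that $m=0$ and $\omega_n=2/n$. The whitened features are centered and hence form a residual pair. Put $z=\sqrt{p/n}<1$.

If $\gamma\le2z$, then $H_{n,p}\le p\le p\rho_1+2pz$. Otherwise $\eta=2z^2/\gamma<z$, and Lemma A.2 gives
$$\mathbb EH_{n,p}\le p\rho_1+\frac{16\pi^2p}{\log^2(1/z)}+11pz^{1/16}.$$
The function $z^{1/16}\log^2(1/z)$ is bounded on $(0,1)$, so the theorem follows in both cases. ∎

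### A.3 Proof of Theorem 2

In this subsection and the next, constants may depend on $\mathcal P_0$, $p$ and $t$, but not on $n$ or the extractors. The first lemma is a version of the familiar principle that eigenfunctions outside the essential spectrum have extra decay.

**Lemma A.3.** *There is $q\in(2,4]$ such that $u,v\in L^q$. Consequently $\omega_n=O(n^{2/q-1})$.*

*Proof.* The operator $Q=TT^*$ is a contraction on $L^\infty$ and satisfies $0\preceq Q\preceq t^2I+\Pi$ on $L^2$. Fix $1\le j\le m$, and let $D=\{|u_j|>s\}$ and $Q_D=1_DQ1_D$. For large $s$,
$$\|Q_D\|_{L^2\to L^2}\le t^2+\mathbb E\big[|u(x)|^21_D\big]<\rho_j^2 .$$
By Riesz–Thorin interpolation with $L^\infty$, also $\|Q_D\|_{L^q\to L^q}<\rho_j^2$ for $q>2$ close to $2$.

The eigenvalue equation gives $(\rho_j^2-Q_D)(1_Du_j)=1_DQ(1_{D^c}u_j)$, and the right side is bounded. The Neumann series for $(\rho_j^2-Q_D)^{-1}$ converges on both $L^2$ and $L^q$, so $u_j\in L^q$. Then $v_j=T^*u_j/\rho_j\in L^q$. The bound on $\omega_n$ follows from $\mathbb E\max_iZ_i\le(n\,\mathbb EZ_1^{q/2})^{2/q}$ for identically distributed $Z_i\ge0$. ∎

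**Lemma A.4.** *For every law and admissible $t$, there are $C_0,c>0$ such that every residual pair with $n\ge2$ satisfies*
$$\mathbb E\|A^\top B\|_*\le\big(t+C_0/\log^2n\big)\,\mathbb EJ(A,B)+C_0n^{-c}.$$

*Proof.* If $\rho_1<1$, this follows from Lemmas A.2 and A.3, after enlarging $C_0$ to cover small $n$. If $t=1$, it follows from $\|A^\top B\|_*\le\|A\|_F\|B\|_F$. It remains to treat $t<1=\rho_1$.

The functions fixed by $K$ are exactly those functions of $x$ that almost surely equal a function of $y$. They form the $L^2$ space of a $\sigma$-field, and this space has finite dimension because $t$ is admissible. It is therefore generated by a label $\chi$ with finitely many values, determined by either view.

The operator $T$ is the direct sum of the operators of the conditional laws $\mathcal P^k=\mathcal P_0(\cdot\mid\chi=k)$. For each $\mathcal P^k$, the level $t$ is admissible and the singular value $1$ is simple, so its maximal correlation is below $1$. Its canonical functions, including the constant, lie in the spans of $u$ and $v$ when extended by zero.

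Let $\mathcal I_k=\{i:\chi_i=k\}$, and let $A_k,B_k$ consist of the corresponding rows. Condition on all labels and on all pairs outside $\mathcal I_k$. Then $(A_k,B_k)$ is a residual pair for $\mathcal P^k$ with window size $|\mathcal I_k|$.

Apply the first case when $|\mathcal I_k|\ge n\,\mathbb P(\chi=k)/2$. The complementary event has probability $O(1/n)$, and on it we bound the trace norm by $p$. Summing over $k$ proves the lemma, because $A^\top B=\sum_kA_k^\top B_k$ and $J(A,B)=\sum_kJ(A_k,B_k)$. ∎

Now let $A,B$ be the whitened features of arbitrary extractors. Let $U,V$ have rows $u(x_i)^\top/\sqrt n$ and $v(y_i)^\top/\sqrt n$, and columns $U_j,V_j$. Put $R=\operatorname{diag}(\rho_0,\dots,\rho_m)$ and
$$\delta=\|U^\top U-I\|+\|V^\top V-I\|+\|U^\top V-R\|.$$
The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iZ_i|^s\le2\sum_i\mathbb E|Z_i|^s$ for independent centered $Z_i$ and $1\le s\le2$. With $s=q/2$ it gives $\mathbb E\delta=O(n^{2/q-1})$.

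Let $P_U,P_V$ project onto the column spaces of $U,V$. Then $A_\perp=(I-P_U)A$ and $B_\perp=(I-P_V)B$ form a residual pair. Given $X$, the rows of $V-UR$ are independent and centered. Hence
$$\mathbb E\|A_\perp^\top V\|_F^2=\mathbb E\|A_\perp^\top(V-UR)\|_F^2\le\frac1n\,\mathbb E\sum_i|a_{\perp,i}|^2|v(y_i)|^2\le p\omega_n .$$
By symmetry, $\Delta=\delta+\|A_\perp^\top V\|_F+\|B_\perp^\top U\|_F$ satisfies $\mathbb E\Delta=O(n^{-c})$.

Since $\|P_U-UU^\top\|\le\delta$, and likewise for $V$, on the event $\delta\le1$ we have
$$A^\top B=A^\top U\,R\,V^\top B+A_\perp^\top B_\perp+O(\Delta).$$
Put $w_j=\frac12(|A^\top U_j|^2+|B^\top V_j|^2)\in[0,1+\delta]$. Centering gives $w_0=0$. It follows that
$$H_{n,p}\le\sum_{j=1}^m\rho_jw_j+\|A_\perp^\top B_\perp\|_*+O(\Delta),\qquad J(A_\perp,B_\perp)\le p-\sum_{j=1}^mw_j+O(\delta).$$
Both inequalities hold trivially when $\delta>1$. By Lemma A.4, for $\tau$ in a bounded range with $\tau\ge t+C_0/\log^2n$,
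$$\mathbb EH_{n,p}\le p\tau+\sum_{j=1}^m(\rho_j-\tau)\,\mathbb Ew_j+O(n^{-c}).\tag{8}$$

*Part (a).* Take $t=\rho_{p+1}$ and $\tau=t+C_0/\log^2n$. Then $m\le p$ and $pt+\sum_{j=1}^m(\rho_j-t)=S_p$. So (8) is at most $S_p+O(1/\log^2n)$.

*Part (b).* Choose square-integrable pointwise features with population value above $S_p-\varepsilon$, discarding linearly redundant coordinates. By the law of large numbers and bounded convergence, their expected score converges to that value. Thus $\liminf_nW_{n,p}\ge S_p$, and part (a) gives the other direction.

*Part (c).* Take $t\in(\rho_\infty,\rho_p)$ and $\tau=\rho_p$, which is permitted for large $n$. Then (8) is at most
$$p\rho_p+\sum_{j=1}^m(\rho_j-\rho_p)_++O(n^{-c})=S_p+O(n^{-c}).$$
Conversely, take the features $(u_1,\dots,u_p)$ and $(v_1,\dots,v_p)$. For small $\delta$, their sample covariance and cross-covariance matrices are within $O(\delta)$ of the population ones. Hence $H_{n,p}\ge S_p-O(\delta)$, and $W_{n,p}\ge S_p-O(n^{-c})$. ∎

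### A.4 Proof of Corollary 1

The matrix $AA^\top$ is the projection onto the centered features, so Pythagoras' theorem gives $\mathbb Ew_j\le1-e_j$. For large $n$, apply (8) with $t=\rho_{p+1}$, $m=p$ and $\tau=(\rho_p+\rho_{p+1})/2$:
$$\mathbb EH_{n,p}\le S_p-\frac{\rho_p-\rho_{p+1}}2\sum_{j=1}^pe_j+O(n^{-c}).$$
Theorem 2(c) gives $W_{n,p}\ge S_p-O(n^{-c})$, and the claim follows. Small $n$ are covered by enlarging $C$. ∎

### A.5 Proof of Theorem 3

The construction places a rare sign disagreement at the end of a long chain of magnitudes. The chain is long enough that the disagreement does not raise the maximal correlation. A window containing it still gains from the absolute value.

Fix $\kappa=1/200$ and an integer $L\ge2$. For $0\le k\le L$ let $\mu_k=\min(1,2^{L-k}/L)$. This sequence is nonincreasing, with $\mu_0=1$ and $\mu_L=1/L$, and
$$\sum_{k=1}^L\frac1{\mu_k}\le3L,\qquad\sum_k\mu_k4^k\le2\mu_L4^L,\qquad\sum_k\mu_k\sim L\ \ (L\to\infty).\tag{9}$$
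Let $(c_{kl})$ be the symmetric tridiagonal matrix with $c_{k,k+1}=\mu_{k+1}/16$ and row sums $\mu_k/4+\kappa\mu_L1_{k=L}$. The off-diagonal entries of row $k$ sum to at most $\mu_k/8$, so the diagonal is positive.

Define a law $\mathcal Q_L$ on $\{0,\pm1,\pm2,\pm4,\dots,\pm2^L\}^2$, invariant under $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$, by
$$\mathcal Q_L(2^k,2^l)=\frac{c_{kl}}{16\cdot2^{k+l}},\qquad\mathcal Q_L(2^L,-2^L)=\frac{\kappa\mu_L}{16\cdot4^L},\qquad\mathcal Q_L(x=2^k)=\frac{\mu_k}{16\cdot4^k}.$$
All remaining mass lies on $\{xy=0\}$. This is possible because
$$\sum_lc_{kl}2^{k-l}+\kappa\mu_L1_{k=L}\le(\tfrac12+3\kappa)\mu_k\le\mu_k\qquad\text{and}\qquad\mathcal Q_L(x\ne0)\le\tfrac16 .$$

**Lemma A.5.** *The maximal correlation of $\mathcal Q_L$ and its Pearson correlation both equal $1/4$.*

*Proof.* Here $T$ is self-adjoint and preserves parity. It therefore suffices to bound $|\operatorname{Cov}(f(x),f(y))|$ for odd and for even $f$ with $f(0)=0$. Write $f(2^k)=2^k\phi_k$ and $\mathcal E=\sum_kc_{k,k+1}(\phi_{k+1}-\phi_k)^2$. Direct computation gives
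$$8\,\mathbb Ef^2=\sum_k\mu_k\phi_k^2,\qquad8\,\mathbb Ef(x)f(y)=\frac14\sum_k\mu_k\phi_k^2-\mathcal E+2\kappa\mu_L\phi_L^2\,1_{f\text{ even}}.$$

The bound on the off-diagonal row sums gives $\mathcal E\le\frac14\sum_k\mu_k\phi_k^2$, so $\mathbb Ef(x)f(y)\ge0$. Also $(\mathbb Ef)^2\le\mathbb Ef^2/6$. Hence the covariance is at least $-(\mathbb Ef)^2\ge-\frac15\operatorname{Var}f$.

In the other direction,
$$8\Big(\operatorname{Cov}(f(x),f(y))-\tfrac14\operatorname{Var}f\Big)=2\kappa\mu_L\phi_L^2\,1_{f\text{ even}}-\mathcal E-6(\mathbb Ef)^2.\tag{10}$$
For odd $f$ this is nonpositive, and it vanishes for $f(x)=x$.

For even $f$ we have $8\,\mathbb Ef=\sum_k\mu_k2^{-k}\phi_k$, with weights summing to at least one. Thus some weighted average $\bar\phi$ of the $\phi_k$ satisfies $|\bar\phi|\le8|\mathbb Ef|$. Cauchy–Schwarz and (9) give $(\phi_L-\phi_k)^2\le48L\mathcal E$ for every $k$, and hence $(\phi_L-\bar\phi)^2\le48L\mathcal E$. Therefore
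$$2\kappa\mu_L\phi_L^2\le\frac{96L\mathcal E+128(\mathbb Ef)^2}{100L}\le\mathcal E+6(\mathbb Ef)^2,$$
and (10) is again nonpositive. ∎

Put $\epsilon=(\kappa/40)^2$ and $\rho=\epsilon/4$. Let $\mathcal P_L$ be the mixture of $\mathcal Q_L$, with weight $\epsilon$, and the product of its marginals. Mixing multiplies $T$ by $\epsilon$ on mean-zero functions. So the maximal and Pearson correlations of $\mathcal P_L$ both equal $\rho$.

**Lemma A.6.** *There is $c>0$ such that, for every large $n$, some $\mathcal P_L$ satisfies $\mathbb E|r|\ge\rho+c/\log^2n$.*

*Proof.* Put
$$\sigma^2=\mathbb Ex^2=\frac18\sum_k\mu_k,\qquad\xi=\frac x\sigma,\qquad\zeta=\frac y\sigma,\qquad b=\frac{4^L}{n\sigma^2},\qquad\lambda=\frac{\mu_L}{\sum_k\mu_k}.$$
Choose the smallest $L\ge2$ with $b\ge\epsilon$. By (9), we have $L\sim\log_4n$, $\lambda\sim L^{-2}$ and $\mathbb E\xi^4\le2nb\lambda$. Consecutive values of $b$ have ratio tending to $4$, so $b\le5\epsilon$ for large $n$.

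*The gain from the absolute value.* Let $Z=\frac1n\sum_i\xi_i\zeta_i$, which has mean $\rho$. A pair with $\xi\zeta<0$ has $\xi\zeta=-nb$, and
$$n\,\mathbb P(\xi\zeta<0)=\epsilon\kappa\lambda/b\longrightarrow0 .$$
For large $n$, the window therefore contains exactly one such pair with probability at least $\epsilon\kappa\lambda/(2b)$. Moreover,
$$\mathbb E[\xi\zeta\mid\xi\zeta\ge0]=\frac{\rho+\epsilon\kappa\lambda}{\mathbb P(\xi\zeta\ge0)}\le\frac\epsilon2\le\frac b2 .$$
Given exactly one negative pair, $Z$ thus has conditional mean at most $-b/2$. By Jensen's inequality,
$$\mathbb E|Z|=\rho+2\,\mathbb E\max(-Z,0)\ge\rho+\epsilon\kappa\lambda/2.\tag{11}$$

*The loss from normalization.* Let $\hat C$ be the unbiased sample covariance of $\xi$ and $\zeta$, and let $s$ be the average of their unbiased sample variances. The AM–GM inequality and $1/s\ge2-s$ give $|r|\ge|\hat C|(2-s)$. This also holds if a sample variance vanishes, since then $\hat C=0$. As $\mathbb Es=1$,
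$$\mathbb E|r|\ge\mathbb E|\hat C|-\operatorname{sd}(\hat C)\operatorname{sd}(s).$$

The difference $Z-\hat C=\frac1{n(n-1)}\sum_{i\ne j}\xi_i\zeta_j$ has $L^2$ norm at most $2/n$. The same holds for the corresponding terms in the sample variances. By the definition of the mixture, $\mathbb E\xi^2\zeta^2\le\epsilon\,\mathbb E\xi^4+1$. Hence
$$\operatorname{sd}(\hat C)\le\sqrt{2\epsilon b\lambda}+O(n^{-1/2}),\qquad\operatorname{sd}(s)\le\sqrt{2b\lambda}+O(n^{-1}).$$
Up to $O(n^{-1/2})$, their product is at most $10\epsilon^{3/2}\lambda=\epsilon\kappa\lambda/4$. Together with (11),
$$\mathbb E|r|\ge\rho+\epsilon\kappa\lambda/4-O(n^{-1/2}).$$
Since $\lambda\asymp1/\log^2n$, the lemma follows. ∎

*A single law.* Let $\mathcal P_0$ be the product of countably many independent copies of every $\mathcal P_L$. The maximal correlation of a finite product is the maximum over its factors (Witsenhausen, 1975). Functions of finitely many coordinates are dense in $L^2$, so $\rho_1=\rho$. The standardized coordinates form infinitely many orthonormal pairs with correlation $\rho$. Thus every $\rho_j$ equals $\rho$, and $S_p=p\rho$.

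Each view takes values in a countable product of finite sets, which we identify homeomorphically with a Cantor set in $\mathbb R$. Each coordinate is locally constant on that set. It extends to a continuous piecewise linear function with finitely many pieces, that is, to a ReLU network.

*General $p$.* Given $n$, take $L$ from Lemma A.6 and use $p$ independent standardized coordinates with law $\mathcal P_L$ as features. Let $r_1,\dots,r_p$ be their sample correlations. Let $\tilde A,\tilde B$ be the feature matrices with each column centered and scaled to unit length, where constant columns are set to zero.

The score depends only on the column spaces, so we may take $A,B$ to be the polar factors of $\tilde A,\tilde B$. Then
$$\sum_j|r_j|\le\|\tilde A^\top\tilde B\|_*\le H_{n,p}+\sqrt p\,\big(\|\tilde A-A\|_F+\|\tilde B-B\|_F\big).$$
Deleting zero columns and applying $(s-1)^2\le(s^2-1)^2$ to the singular values gives
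$$\|\tilde A-A\|_F^2\le\sum_{j\ne k}\langle\tilde A_j,\tilde A_k\rangle^2 .$$

The matrix $\mathbb E\tilde A_j\tilde A_j^\top$ is permutation invariant, annihilates constant vectors and has trace at most one. Its norm is therefore at most $1/(n-1)$. Distinct columns are independent, so $\mathbb E\|\tilde A-A\|_F^2\le p^2/(n-1)$, and likewise for $B$. Lemma A.6 now yields
$$\mathbb EH_{n,p}\ge p\rho+\frac{cp}{\log^2n}-\frac{2p^{3/2}}{\sqrt{n-1}},$$
which proves Theorem 3. ∎

### A.6 Proof of Corollary 2

The upper bound is Theorem 1 with $p=1$ and identity features. The lower bound is Lemma A.6. ∎
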